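\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Risk of Shrinkage Portfolios Built from High Frequency Data with Drift and Leverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper finds the asymptotic variance of a large minimum variance portfolio obtained by shrinking the eigenvalues of the time variation adjusted realized covariance matrix. Liu, Xia and Yu (2016) studied this problem for prices with no drift, no leverage effect, and a spot covariance that is a scalar multiple of a fixed matrix. We correct their limit and remove all three restrictions. The drift and the covolatility are allowed to depend on the Brownian motion that drives prices, provided they can be approximated on a grid coarser than the sampling grid. Their joint effect is one observable matrix of rank $o(n)$ in the limiting equations. This matrix leaves the limiting spectrum unchanged, but it changes portfolio risk at first order and makes ordinary cross-validation inconsistent. A modified criterion estimates the risk consistently and yields a positive definite estimator that asymptotically matches every positive continuous shrinkage function. With no restriction on leverage, the risk cannot be estimated consistently. The number of assets $p$ and of returns $n$ satisfy $p/n\to y\in(0,\infty)$.
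\end{abstract}

\noindent{\small\textit{Some key words}: Minimum Variance Portfolio; Integrated Covariance Matrix; Leverage Effect; Nonlinear Shrinkage.}

\section{Introduction}

An investor who follows Markowitz (1952) must invert an estimated covariance matrix. When the number of assets is comparable to the number of observations, the inverse of the sample covariance matrix is too noisy to use. A common remedy keeps its eigenvectors and shrinks its eigenvalues. To choose among shrinkage rules, one needs to know the risk of the portfolio that each rule produces.

Much is known when the covariance matrix is constant. Rubio, Mestre and Palomar (2012) and Bodnar, Parolya and Thors\'en (2024) found the risk of the global minimum variance (GMV) portfolio under linear shrinkage. Ledoit and Wolf (2017), building on Ledoit and P\'ech\'e (2011), treated nonlinear shrinkage with a rotation invariant random signal. In regression, Stark, K\"ostenberger and D\"ornemann (2026) obtained the limiting risk of every continuous spectral filter with a fixed signal.

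Covariances move over time, which argues for a short window of high frequency data (Fan, Li and Yu, 2012). The target is then the integrated covariance (ICV) matrix. Zheng and Li (2011) introduced the time variation adjusted (TVA) realized covariance matrix for their class $\mathcal C$, in which the covolatility is a scalar process times a fixed matrix. They showed that a bounded drift and a limited amount of leverage do not affect its limiting spectrum. Spectra and shrinkage estimators in related models were studied by Wang, Xia and Zhou (2019), Mei, Wang and Yao (2021) and Ding and Zheng (2022). Lam and Feng (2018) gave upper bounds on portfolio risk for a regularized estimator of the ICV.

The closest work is Liu, Xia and Yu (2016), hereafter LXY. Their Theorem 3.1 states an exact limit for the GMV risk under nonlinear shrinkage of the TVA matrix. It assumes class $\mathcal C$, zero drift, and volatility independent of the driving Brownian motion. We improve it in three ways.

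First, we find the asymptotic risk with drift, with leverage in every asset, and with eigenvectors that move over time (Theorem \ref{thm:main}). Within the setting of LXY, this also shows that their formula needs a further condition, which we identify (Corollary \ref{cor:C}). Second, we show that drift and leverage change the answer, although they do not change the spectrum (Propositions \ref{prop:drift} and \ref{prop:lev}). To our knowledge this effect has not been noticed before. Third, we give a feasible shrinkage rule that is asymptotically optimal in the wider model (Theorem \ref{thm:cv}).

Our proof splits the TVA matrix into a low frequency part, which carries the drift and the leverage, and a remainder that is nearly Gaussian given the volatility. Freezing volatility on blocks is a standard device; see Mykland and Zhang (2009). For the remainder we use deterministic equivalents of a known type. Wagner et al.\ (2012) and Louart (2026) treat independent observations with different covariances and one spectral parameter, and Stark and D\"ornemann (2026) treat a common covariance and two parameters. We prove the version that we need.

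Section 2 describes the model and the loss. Section 3 contains the limit theorem and the estimator. Section 4 studies particular models, and Section 5 concludes. Proofs are in the appendix.

\section{Portfolio Selection: Model and Loss}

Rescale the estimation window to $[0,1]$. The vector of $p$ log-prices follows
\[
dX_t=\mu_t\,dt+\Theta_t\,dB_t,\qquad X_0=0,
\]
where $B$ is a standard $p$-dimensional Brownian motion for a filtration $(\cF_t)$, and $\mu,\Theta$ are progressively measurable. Any randomness that is independent of $B$ may be placed in $\cF_0$. The spot covariance is $\Sigma_t=\Theta_t\Theta_t'$ and the ICV is $\Sigma=\int_0^1\Sigma_t\,dt$.

Prices are observed at times $0=\tau_0<\dots<\tau_n=1$. Write $\Delta_k=\tau_k-\tau_{k-1}$ and $\Delta X_k=X_{\tau_k}-X_{\tau_{k-1}}$. All these objects may depend on $n$, and throughout $y_n=p/n\to y\in(0,\infty)$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

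An estimator $\widehat\Sigma$ gives the GMV weights $\hat w=\widehat\Sigma^{-1}\mathbf 1/(\mathbf 1'\widehat\Sigma^{-1}\mathbf 1)$. As in LXY, the ICV stands in for the covariance over the holding period, and the loss is $\hat w'\Sigma\hat w$. With $a=\mathbf 1/\sqrt p$,
\begin{equation}\label{eq:loss}
p\,\hat w'\Sigma\hat w=\frac{a'\widehat\Sigma^{-1}\Sigma\,\widehat\Sigma^{-1}a}{(a'\widehat\Sigma^{-1}a)^2}.
\end{equation}

\section{Shrinkage under Drift and Leverage}

\subsection{The TVA matrix and its low frequency part}

Put
\[
x_k=\sqrt{y_n}\,\frac{\Delta X_k}{|\Delta X_k|},\qquad \cX=(x_1,\dots,x_n),\qquad S=\cX\cX',
\]
with $0/0=0$. The TVA matrix is $\hat\theta S$, where $\hat\theta=p^{-1}\sum_k|\Delta X_k|^2$. A shrinkage function $g>0$ gives the estimator $g(\hat\theta S)$. We describe it by $f(x)=1/g(\hat\theta x)$, so that \eqref{eq:loss} becomes
\[
L_n(f)=\frac{a'f(S)\,\Sigma\,f(S)a}{\{a'f(S)a\}^2}.
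\]

Let $J_1,\dots,J_K$ be disjoint $\cF_0$-measurable blocks, each made of at least two consecutive indices. They need not cover $\{1,\dots,n\}$, and $K=0$ is allowed. Block $l$ spans the time interval $\cI_l=\bigcup_{k\in J_l}[\tau_{k-1},\tau_k)$, of length $|\cI_l|$. The increment of a process $Y$ over this interval is written $Y(\cI_l)$. The \emph{low frequency part} of $S$ is
\[
R=\sum_{l=1}^K r_lr_l',\qquad r_l=\sum_{k\in J_l}\sqrt{\Delta_k/|\cI_l|}\;x_k .
\]
The information available at the low frequency is
\[
\cG=\cF_0\vee\sigma\{B(\cI_1),\dots,B(\cI_K)\}.
\]

\subsection{The limit of the loss}

Let $A_k$ be the matrix $\int_{\tau_{k-1}}^{\tau_k}\Sigma_t\,dt$, rescaled to have trace $p$. For $\lambda,\eta>0$ consider the equations
\begin{align}
Q_\lambda&=\Big(\lambda I+R+\frac1n\sum_{k=1}^n\frac{A_k}{b_k(\lambda)}\Big)^{-1},
\qquad b_k(\lambda)=1+\frac1n\tr(A_kQ_\lambda),\label{eq:Q}\\
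\Omega_{\lambda,\eta}&=Q_\lambda\Big\{\Sigma+\frac1{n^2}\sum_{k=1}^n
\frac{\tr(A_k\Omega_{\lambda,\eta})}{b_k(\lambda)b_k(\eta)}A_k\Big\}Q_\eta .\label{eq:Om}
\end{align}
They involve only the path of the spot covariance, the sampling times and the $K$ vectors $r_l$. Write $f_\lambda(x)=1/(x+\lambda)$, which corresponds to linear shrinkage.

\begin{lem}\label{lem:exist}
Equations \eqref{eq:Q} and \eqref{eq:Om} have a unique solution with all $b_k\ge1$. There are a unique compactly supported probability measure $\nu_n$ on $[0,\infty)$ and a unique bounded operator $T_n$ on $L^2(\nu_n)$ such that, in the inner product $\langle\cdot,\cdot\rangle_n$ of that space,
\[
\langle f_\lambda,1\rangle_n=a'Q_\lambda a,\qquad
\langle f_\lambda,T_nf_\eta\rangle_n=a'\Omega_{\lambda,\eta}a\qquad(\lambda,\eta>0).
\]
The operator $T_n$ is self-adjoint and $\lambda_{\min}(\Sigma)\le T_n\le\|\Sigma\|$.
\end{lem}

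\begin{thm}\label{thm:main}
Suppose that the following hold for a constant $C_0$ and nonrandom numbers $\delta_n\to0$.
\begin{description}
\item[(B.i)] For all $t$, $|\mu_t|^2\le C_0p$, $\|\Sigma_t\|\le C_0$ and $\tr\Sigma_t\ge p/C_0$.
\item[(B.ii)] The times $\tau_k$ are $\cF_0$-measurable and $\max_kn\Delta_k\le C_0$.
\item[(B.iii)] We have $K\le\delta_nn$, and there are progressively measurable processes $\bar\mu,\bar\Theta$ with $\cG$-measurable paths that satisfy the bounds in (B.i). They are constant on each $\cI_l$, the process $\bar\mu$ vanishes outside $\bigcup_l\cI_l$, and almost surely, for all large $n$,
\[
\sup_{0\le t<1}\big\{p^{-1/2}|\mu_t-\bar\mu_t|+\|\Theta_t-\bar\Theta_t\|\big\}\le\delta_n .
\]
\end{description}
Then there is a constant $M$ for which the following statements hold with probability one. For large $n$, the eigenvalues of $S$ and the support of $\nu_n$ lie in $[0,M]$. For all $f,h\in C[0,M]$,
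\begin{equation}\label{eq:forms}
a'f(S)a-\langle f,1\rangle_n\to0,\qquad a'f(S)\Sigma h(S)a-\langle f,T_nh\rangle_n\to0 .
\end{equation}
For every compact set $\cK\subset C[0,M]$ of strictly positive functions,
\begin{equation}\label{eq:main}
\sup_{f\in\cK}\left|L_n(f)-\frac{\langle f,T_nf\rangle_n}{\langle f,1\rangle_n^2}\right|\to0 .
\end{equation}
If $f,h$ are fixed finite linear combinations of the functions $f_\lambda$, the differences in \eqref{eq:forms} are almost surely $O(\eps_n)$, where $\eps_n=\delta_n+\sqrt{\log n/n}$.
\end{thm}

\begin{rem}
If there is no drift and $(\Theta,\tau_1,\dots,\tau_n)$ is independent of $B$, then (B.iii) holds with $K=0$ and $\bar\Theta=\Theta$, however irregular $\Theta$ is. This includes the setting of LXY. We do not need their lower bound on the eigenvalues or the convergence of the spectrum of $\Sigma$. With drift or leverage, (B.iii) asks that the coefficients can be simulated with steps much longer than $1/n$. Lemma \ref{lem:euler} verifies this for stochastic volatility models.
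\end{rem}

\begin{rem}
The proof shows that $\hat\theta$ eventually stays in a fixed compact subset of $(0,\infty)$. Hence \eqref{eq:main} covers data dependent shrinkage functions $g_n$ that converge locally uniformly on $[0,\infty)$ to a positive continuous limit.
\end{rem}

\begin{rem}\label{rem:spec}
The matrix $R$ has no effect on the limiting spectrum. If $Q^0_\lambda$ solves \eqref{eq:Q} with $R=0$, then $p^{-1}\tr f_\lambda(S)-p^{-1}\tr Q_\lambda^0\to0$ almost surely, as shown in the appendix. It cannot be dropped from \eqref{eq:main}. Its norm is of order one, and its range can be aligned with $a$ through the drift and with $\Sigma a$ through leverage.
\end{rem}

We now return to the formula of LXY. Their proof computes the limit of
\[
L_n^{\rm tr}(f)=\frac{p^{-1}\tr\{f(S)\Sigma f(S)\}}{\{p^{-1}\tr f(S)\}^2},
\]
and passes to $L_n(f)$ by applying a concentration inequality for random vectors to the fixed vector $\mathbf 1$. This step can fail. Take $y<1$, $\Sigma_t=\frac p{p+1}(I+aa')$ and $f=1$. Their assumptions hold, but $L_n(f)\to2$ while $L_n^{\rm tr}(f)=1$. The next result gives the missing condition.

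\begin{cor}\label{cor:C}
Let $\mu=0$ and $\Theta_t=\gamma_t\Lambda$, where $\Lambda$ is nonrandom, $\tr\Lambda\Lambda'=p$, and the path $\gamma$ is $\cF_0$-measurable. Assume (B.ii), and that $|\gamma_t|$ and the eigenvalues $t_i$ of $\Lambda\Lambda'$ are bounded away from $0$ and $\infty$. With $e_i$ the corresponding orthonormal eigenvectors, suppose that the measures with masses $1/p$ and $(a'e_i)^2$ at the points $t_i$ converge weakly to $H$ and $H_a$ respectively. Then $L_n(f)-L_n^{\rm tr}(f)\to0$ almost surely for every positive continuous $f$ if and only if $H_a=H$.
\end{cor}

\subsection{A feasible optimal shrinkage function}

The operator $T_n$ depends on the unknown spot covariance, so we estimate the loss directly. Let $O$ be an $\cF_0$-measurable orthogonal $n\times n$ matrix that is block diagonal along $J_1,\dots,J_K$ and equals the identity on the remaining indices. Choose the first column of its $l$th block to be $(\sqrt{\Delta_k/|\cI_l|})_{k\in J_l}$. Then $K$ columns of $\cX O$ are the vectors $r_l$. Call the other $n-K$ columns $d_j$, $j\in\cD$. Within a block they are contrasts of returns, as in the Helmert transformation, and
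\[
S=R+\sum_{j\in\cD}d_jd_j'.
\]
We leave out one $d_j$ at a time and always keep $R$:
\[
\CV(f)=\sum_{j\in\cD}\pi_j\{d_j'f(S-d_jd_j')a\}^2,\qquad
\pi_j=\begin{cases}\dfrac{\sum_{k\in J_l}|\Delta X_k|^2}{y_n(\#J_l-1)},& j\in J_l,\\[3mm]
|\Delta X_j|^2/y_n,& j\text{ in no block}.\end{cases}
\]
Let $\mathcal R_m$ be the set of functions $\sum_{i=1}^mc_i/(x+i)$ with $\sum_i|c_i|\le m$. Let $\hat f$ minimize $\CV$ over $\mathcal R_m$ subject to
\[
a'f(S)a=1,\qquad f(v)\ge1/m\ \text{ for every eigenvalue $v$ of $S$}.
\]
This is a convex quadratic program, and $\widehat\Sigma=\hat f(S)^{-1}$ is positive definite. Its scale does not affect the portfolio. Combining ridge portfolios by leave-one-out validation is the idea of Kelly et al.\ (2023). What we add is the use of contrasts, and Proposition \ref{prop:lev} shows that the criterion is inconsistent without them.

\begin{thm}\label{thm:cv}
Assume (B.i)--(B.iii). Let $m=m_n\to\infty$ with $m_n^2\eps_n\to0$. With probability one, $\hat f$ exists for large $n$,
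\begin{equation}\label{eq:cv}
\sup_{f\in\mathcal R_m}|\CV(f)-a'f(S)\Sigma f(S)a|=O(m_n^2\eps_n),
\end{equation}
and in particular $\CV(\hat f)-L_n(\hat f)\to0$. Moreover, for every $\cK$ as in Theorem \ref{thm:main},
\[
\limsup_{n\to\infty}\Big\{L_n(\hat f)-\inf_{f\in\cK}L_n(f)\Big\}\le0 .
\]
\end{thm}

\section{Studies of Particular Models}

In this section $\tau_k=k/n$.

\subsection{Stochastic volatility models}

\begin{lem}\label{lem:euler}
Let $(\mu_t,\Theta_t)$ be a function of state variables $Z_{it}$, whose number grows at most polynomially in $n$. Suppose that all values of this function obey (B.i), and that it is Lipschitz, uniformly in $n$, from the norm $\max_i|Z_i|$ to the norm $p^{-1/2}|\mu|+\|\Theta\|$. Suppose that
\[
dZ_{it}=\alpha_i(Z_{it})\,dt+\beta_i(Z_{it})\,dB^{(i)}_t ,
\]
where each component of $B^{(i)}$ is a unit linear combination of the coordinates of $B$ and of an independent Brownian motion. Assume that the dimensions of $Z_i$ and $B^{(i)}$, the Lipschitz constants of $\alpha_i,\beta_i$, their values at zero, and each moment of $Z_{i0}$ are bounded uniformly in $i$ and $n$. Then (B.iii) holds with $\delta_n=n^{-1/6}$ for any nonrandom partition of $\{1,\dots,n\}$ into blocks with sizes between $\sqrt n$ and $3\sqrt n$.
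\end{lem}

An example is $\Theta_t=\diag\{\sigma_i(Z_{it})\}\Lambda(Z_{0t})$. Here every asset has its own volatility and its own leverage, and the correlation matrix is stochastic. One choice of blocks, together with $m_n=\lceil\log n\rceil$, serves for all models in the lemma.

\subsection{The effect of drift}

Drift is known to bias realized variance in finite samples (Laurent and Shi, 2020). For a large portfolio its effect does not vanish in the limit.

\begin{prop}\label{prop:drift}
Let $X_t=\mu_0t\mathbf 1+B_t$ with a constant $\mu_0$. Let $s$ be the larger root of $s^2-(1+y+\lambda)s+y=0$. Then almost surely
\[
L_n(f_\lambda)\to\frac{s^2+y^2\mu_0^2}{s^2-y}.
\]
\end{prop}

\subsection{The effect of leverage}

Let $dX_{it}=\sigma_{it}\,dB_{it}$ with $\sigma_{it}=\sigma(Z_{it})$. The pairs $(Z_i,B_i)$ are independent copies of a fixed pair as in Lemma \ref{lem:euler}. The function $\sigma$ is Lipschitz and bounded away from $0$ and $\infty$, and $\E\sigma_{it}^2=1$ for all $t$. We compare this market with $dX^0_{it}=\sigma_{it}\,dB^0_{it}$, where $B^0$ is independent of everything else. The two markets have the same spot covariance path, but the second has no leverage. Denote its loss by $L_n^0$, and define
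\[
\xi_i=\int_0^1\sigma_{it}^2\,dt,\qquad \ell(t)=\E(\xi_1X_{1t}),\qquad \chi=\int_0^1\dot\ell(t)^2\,dt .
\]

\begin{prop}\label{prop:lev}
The function $\ell$ is absolutely continuous and $(\E X_{1,1}^3)^2/9\le\chi<\infty$.

(a) For each $\lambda\ge1$, as $n\to\infty$,
\[
L_n(f_\lambda)-L_n^0(f_\lambda)=\frac{2y\chi}{\lambda^2}+O(\lambda^{-3})+o_P(1),
\]
where the constant in $O(\lambda^{-3})$ is nonrandom and does not depend on $n$ or $\lambda$.

(b) Let $\CV_0$ be the ordinary leave-one-out criterion, that is, $\CV$ computed with no blocks. For $f(x)=1+x$, in the market with leverage,
\[
\CV_0(f)-a'f(S)\Sigma f(S)a\to y\chi\quad\text{in probability}.
\]
\end{prop}

Thus in this model leverage changes the limiting risk whenever it makes returns skewed. For instance, let $Z_i$ be stationary with $dZ_{it}=-Z_{it}\,dt+\sqrt2\,dB^{(i)}_t$, where $B^{(i)}$ has correlation $\rho\ne0$ with $B_i$. If $\sigma$ is smooth and $\sigma'>0$, the Clark--Ocone formula gives
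\[
\dot\ell(t)=\sqrt2\,\rho\int_t^1e^{t-u}\,\E\{\sigma(Z_{1t})(\sigma^2)'(Z_{1u})\}\,du,
\]
so $\chi>0$.

\subsection{Unrestricted leverage}

Assumption (B.iii) cannot simply be deleted from the estimation result, whatever criterion is used.

\begin{prop}\label{prop:imp}
There are two sequences of driftless models satisfying (B.i) and (B.ii) with the following property. For every sufficiently large fixed $\lambda$, no statistic $\hat L_n$ of the observed returns satisfies $\hat L_n-L_n(f_\lambda)\to0$ in probability under both.
\end{prop}

\section{Conclusions}

Drift and leverage can be ignored when one studies the limiting spectrum of the TVA matrix, but not when one studies the risk of a portfolio built from it. Their effect is described by the low frequency matrix $R$. Keeping $R$ fixed while validating on contrasts gives a consistent estimate of risk and an asymptotically optimal shrinkage function, inside or outside class $\mathcal C$.

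Like the limit theorem of LXY, our results assume synchronous prices without noise and a bounded $\|\Sigma_t\|$, which excludes pervasive factors. The optimality in Theorem \ref{thm:cv} is relative to shrinkage functions and not to all portfolio rules. We have not tested the method on market data.

\section{Appendix}

We prove three auxiliary lemmas and then the results of Sections 3 and 4. The letter $C$ denotes constants that do not depend on $n$. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm. Two elementary facts are used repeatedly.

\smallskip
\noindent\textbf{(F1)} If a random $p\times n$ matrix $Y$ satisfies $P(u'Yv>t)\le e^{-nt^2/(2h^2)}$ for all unit vectors $u,v$ and all $t>0$, then $P(\|Y\|>Ch)\le e^{-n}$. Here $C$ depends only on a bound for $p/n$. Indeed, $\|Y\|$ is at most twice the maximum of $u'Yv$ over two $1/4$-nets, which give at most $9^{p+n}$ pairs.

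\smallskip
\noindent\textbf{(F2)} If $\lambda_i\to\infty$, the functions $f_{\lambda_i}$ span a dense subspace of $C[0,M]$. Indeed, the Stieltjes transform of a signed measure that annihilates them is analytic at infinity and has zeros accumulating there. All moments of the measure therefore vanish.

\smallskip
In the first two lemmas, $R,\Sigma,A_1,\dots,A_n$ are arbitrary nonrandom positive semidefinite matrices of norm at most $\kappa$. Also $p\le\kappa n$ and $\lambda,\eta\ge1/\kappa$, and constants depend only on $\kappa$. A tilde indicates that $\lambda$ is replaced by $\eta$. Put
\[
b_k[P]=1+\frac{\tr(A_kP)}n,\quad
\cQ(b)=\Big(\lambda I+R+\frac1n\sum_k\frac{A_k}{b_k}\Big)^{-1},\quad
\cT(Y)=\frac1{n^2}\sum_k\frac{\tr(A_kY)}{b_k(\lambda)b_k(\eta)}A_k .
\]

\begin{lem}\label{lem:stab}
Equations \eqref{eq:Q} and \eqref{eq:Om} have unique solutions with all $b_k\ge1$. For every positive semidefinite $P$ and every matrix $Y$,
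\[
\|P-Q_\lambda\|\le C\|P-\cQ(b[P])\|,\qquad
\|Y-\Omega_{\lambda,\eta}\|\le C\|Y-Q_\lambda\{\Sigma+\cT(Y)\}Q_\eta\| .
\]
\end{lem}

\begin{proof}
We use a contraction on the multiplicative scale, in the spirit of Louart (2026). For $\beta\in[0,\infty)^n$ let $\cQ=\cQ(e^\beta)$ and $\Phi_k(\beta)=\log b_k[\cQ]$. Then
\[
\partial_j\Phi_k=\frac{e^{-\beta_j}\tr(A_k\cQ A_j\cQ)}{n^2\,b_k[\cQ]}\ge0,\qquad
\sum_j\partial_j\Phi_k\le\frac{b_k[\cQ]-1}{b_k[\cQ]}\le q:=\frac{\kappa^3}{1+\kappa^3},
\]
because $n^{-1}\sum_je^{-\beta_j}A_j\preceq\cQ^{-1}$. So $\Phi$ is a $q$-contraction of $[0,\infty)^n$ in the maximum norm, with a unique fixed point $\beta^*$. For $\beta=\log b[P]$,
\[
(1-q)|\beta-\beta^*|_\infty\le|\beta-\Phi(\beta)|_\infty\le\kappa^2\|P-\cQ(b[P])\| .
\]
The first bound follows, since $\beta\mapsto\cQ(e^\beta)$ is Lipschitz.

Next suppose that $Y=Q_\lambda\cT(Y)Q_\eta+E$. The numbers $\omega_k=n^{-1}\tr(A_kY)/(b_k\tilde b_k)^{1/2}$ satisfy
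\[
\omega_k=\sum_j\frac{\tr(A_kQ_\lambda A_jQ_\eta)}{n^2(b_k\tilde b_kb_j\tilde b_j)^{1/2}}\,\omega_j+O(\|E\|).
\]
Apply the Cauchy--Schwarz inequality to $A_k^{1/2}Q_\lambda A_j^{1/2}$ and $A_k^{1/2}Q_\eta A_j^{1/2}$. It bounds the absolute value of the coefficient of $\omega_j$ by $(\partial_j\Phi_k\,\partial_j\tilde\Phi_k)^{1/2}$, evaluated at the fixed points. These bounds sum over $j$ to at most $q$. Hence $|\omega|_\infty\le C\|E\|$ and $\|Y\|\le C\|E\|$. The linear map $Y\mapsto Y-Q_\lambda\cT(Y)Q_\eta$ therefore has an inverse of norm at most $C$, which proves the remaining claims.
\end{proof}

\begin{lem}\label{lem:gauss}
Let $d_j\sim N(0,A_j/n)$ be independent and $V=(d_1,\dots,d_n)$. Put $G=(\lambda I+R+VV')^{-1}$ and $W=G\Sigma\tilde G$, and let $G_j,W_j$ be the same matrices with $d_j$ removed. Then
\begin{equation}\label{eq:mean}
\|\E G-Q_\lambda\|+\|\E W-\Omega_{\lambda,\eta}\|\le Cn^{-1/2}.
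\end{equation}
For each unit vector $u$, with probability at least $1-Cn^{-5}$,
\begin{equation}\label{eq:conc}
|u'(G-Q_\lambda)u|+|u'(W-\Omega_{\lambda,\eta})u|\le C\sqrt{\log n/n}.
\end{equation}
If $\Sigma=n^{-1}\sum_j\pi_jA_j$ with nonrandom $\pi_j\in[0,\kappa]$, then with the same probability
\begin{equation}\label{eq:loo}
\Big|\sum_j\pi_j(d_j'G_ju)(d_j'\tilde G_ju)-u'Wu\Big|\le C\sqrt{\log n/n}.
\end{equation}
\end{lem}

\begin{proof}
Call a random variable \emph{small} if its $L^2$ norm is at most $Cn^{-1/2}$ and its absolute value is at most $C\sqrt{\log n/n}$ with probability at least $1-Cn^{-6}$.

\emph{Concentration.} Since $VV'\preceq G^{-1}$, we have $\|G\|\le\kappa$, $\|GV\|\le\sqrt\kappa$ and $\|V'GV\|\le1$. The derivative of $G$ in a direction $\dot V$ is $-G(\dot VV'+V\dot V')G$. So $G$, $W$ and $GV$ are $C$-Lipschitz functions of $V$ in the Frobenius norm. As functions of the underlying standard normal variables they are $Cn^{-1/2}$-Lipschitz. By Gaussian concentration, $u'Gu$, $u'Wu$, $n^{-1}\tr(A_jG)$ and $n^{-1}\tr(A_jW)$ differ from their means by small variables. In particular \eqref{eq:conc} follows from \eqref{eq:mean}.

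Let $h_j=1+d_j'G_jd_j\ge1$. The Sherman--Morrison formula gives
\[
Gd_j=G_jd_j/h_j,\qquad 1-d_j'Gd_j=1/h_j,\qquad d_j'Wd_j=d_j'W_jd_j/(h_j\tilde h_j).
\]
The matrices $G-G_j$ and $W-W_j$ have bounded norm and rank at most two. Applying the Hanson--Wright inequality to $d_j$, conditionally on the other columns, we find that
\begin{equation}\label{eq:small}
h_j-b_j[\E G]\quad\text{and}\quad d_j'W_jd_j-n^{-1}\tr(A_j\E W)\quad\text{are small.}
\end{equation}

\emph{Expectations.} Gaussian integration by parts in $d_j$ gives
\begin{align*}
\E(d_jd_j'G)&=n^{-1}A_j\,\E\{h_j^{-1}G-Gd_jd_j'G\},\\
\E(d_jd_j'W)&=n^{-1}A_j\,\E\{h_j^{-1}W-(d_j'Wd_j)\tilde G-Gd_jd_j'W-W'd_jd_j'\tilde G\}.
\end{align*}
The three terms on the right that contain the matrix $d_jd_j'$ contribute $O(n^{-1/2})$ after summation over $j$. For example,
\[
\sum_jA_jGd_jd_j'W=(A_1Gd_1,\dots,A_nGd_n)\,V'W .
\]
The first factor has bounded columns and so has norm $O(\sqrt n)$, while the second is bounded. The other two terms are handled in the same way.

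Take expectations in $(\lambda I+R+VV')G=I$ and use \eqref{eq:small}. This gives $\cQ(b[\E G])^{-1}\E G=I+O(n^{-1/2})$, so $\E G=Q_\lambda+O(n^{-1/2})$ by Lemma \ref{lem:stab}. The same holds for $\tilde G$. The identity $(\lambda I+R+VV')W=\Sigma\tilde G$ then gives
\[
Q_\lambda^{-1}\E W=\{\Sigma+\cT(\E W)\}Q_\eta+O(n^{-1/2}),
\]
and Lemma \ref{lem:stab} completes the proof of \eqref{eq:mean}.

\emph{Proof of \eqref{eq:loo}.} The sum in \eqref{eq:loo} equals
\begin{equation}\label{eq:rep}
u'GV\diag(\pi_jh_j\tilde h_j)V'\tilde Gu .
\end{equation}
Let $\Gamma$ be this expression with $h_j\tilde h_j$ replaced by $b_j[\E G]\,b_j[\E\tilde G]$. By \eqref{eq:small} and a union bound, the replacement costs at most $C\sqrt{\log n/n}$ with probability at least $1-Cn^{-5}$. Since $GV$ is bounded and Lipschitz, $\Gamma-\E\Gamma$ is small. Finally,
\[
\E\Gamma=\sum_j\pi_j\,\E\Big\{\frac{b_j[\E G]\,b_j[\E\tilde G]}{h_j\tilde h_j}(d_j'G_ju)(d_j'\tilde G_ju)\Big\}
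=\frac1n\sum_j\pi_j\,\E(u'G_jA_j\tilde G_ju)+O(n^{-1/2}),
\]
because the ratio is $1+O(n^{-1/2})$ in $L^2$ and the product after it is $O(n^{-1})$ in $L^2$. Also $|(G_j-G)u|=|Gd_j|\,|d_j'G_ju|$ is $O(n^{-1/2})$ in $L^2$. Hence $\E\Gamma=\E(u'Wu)+O(n^{-1/2})$.
\end{proof}

We now return to the diffusion. Let $\bar X$ be the process with coefficients $\bar\mu,\bar\Theta$, and define $\bar\Sigma_t,\bar\Sigma,\bar A_k$ from $\bar\Theta$ as before. Put
\[
s_k=\frac1{p\Delta_k}\int_{\tau_{k-1}}^{\tau_k}\tr\bar\Sigma_t\,dt\in[1/C_0,C_0],\qquad
\bar x_k=\frac{\Delta\bar X_k}{\sqrt{n\Delta_ks_k}},\qquad\bar\cX=(\bar x_1,\dots,\bar x_n).
\]
Denote the columns of $\bar\cX O$ by $\bar r_l$ and $\bar d_j$, and let $\bar R=\sum_l\bar r_l\bar r_l'$ and $\bar S=\bar\cX\bar\cX'$.

\begin{lem}\label{lem:red}
Assume (B.i)--(B.iii).

(a) The matrices $\bar R,\bar A_k,\bar\Sigma$ are $\cG$-measurable. Given $\cG$, the vectors $\bar d_j$, $j\in\cD$, are independent with laws $N(0,\bar A_j/n)$.

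(b) Almost surely, for large $n$, $\|\bar\cX\|\le C$ and
\[
\|\cX-\bar\cX\|+\|\Sigma-\bar\Sigma\|+\max_k\|A_k-\bar A_k\|+\max_k\Big|\frac{|\Delta X_k|^2}{p\Delta_ks_k}-1\Big|\le C\eps_n .
\]
\end{lem}

\begin{proof}
We work conditionally on $\cF_0$, so that the times and blocks are fixed.

(a) Let $z_k=\Delta B_k/\sqrt{\Delta_k}$. On block $l$ the quantities $\bar\mu,\bar\Theta$ and $s=s_k$ are constant, and
\[
\bar x_k=(ns)^{-1/2}(\bar\mu\sqrt{\Delta_k}+\bar\Theta z_k).
\]
The columns of $O$ with index $j\in J_l\cap\cD$ are orthogonal to $(\sqrt{\Delta_k})_{k\in J_l}$. Therefore
\[
\bar r_l=\frac{\bar\mu|\cI_l|+\bar\Theta B(\cI_l)}{\sqrt{ns|\cI_l|}},\qquad
\bar d_j=\frac{\bar\Theta\zeta_j}{\sqrt{ns}},\qquad \zeta_j=\sum_kO_{kj}z_k .
\]
By orthogonality of $O$, the $\zeta_j$ are independent standard normal vectors. These vectors, the increments of $B$ outside the blocks, and $\cG$ are mutually independent. For $j$ outside the blocks,
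\[
\bar d_j=(n\Delta_js_j)^{-1/2}\int_{\tau_{j-1}}^{\tau_j}\bar\Theta_t\,dB_t .
\]
Approximate the integrand in $L^2$ by step processes formed from backward averages. These are adapted and $\cG$-measurable, so given $\cG$ the integral is a Wiener integral. This proves (a).

(b) Let $U$ and $\bar U$ have columns $u_k=\Delta X_k/\sqrt{n\Delta_k}$ and $\bar u_k=\Delta\bar X_k/\sqrt{n\Delta_k}$. Consider any matrix formed in this way from a drift of norm at most $h\sqrt p$ and a progressively measurable covolatility of norm at most $h$. Its drift part has squared Frobenius norm at most $\sum_kh^2p\Delta_k/n=h^2y_n$. Let $Y$ be its martingale part. For unit vectors $u,v$, the variable $u'Yv$ is the terminal value of a continuous martingale with quadratic variation at most $h^2\sum_kv_k^2/n=h^2/n$. The exponential martingale inequality and (F1) give $\|Y\|\le Ch$ with probability at least $1-e^{-n}$. No independence between the covolatility and $B$ is used here.

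Apply this to $(\bar\mu,\bar\Theta)$, and also to $(\mu-\bar\mu,\Theta-\bar\Theta)$ set to zero at times when the bound in (B.iii) fails. By the locality of stochastic integrals and the Borel--Cantelli lemma, almost surely $\|\bar U\|\le C$ and $\|U-\bar U\|\le C\delta_n$ for large $n$.

By (B.ii), the drift part of $\bar u_k$ has norm $O(n^{-1/2})$. Its martingale part is conditionally $N(0,s_k\bar A_k/n)$. Here we condition on the past at the start of the block if $k$ lies in a block, and on $\cG$ otherwise. The Hanson--Wright inequality and a union bound give $\max_k\big||\bar u_k|^2-y_ns_k\big|\le C\sqrt{\log n/n}$ for large $n$, almost surely. Hence $|u_k|^2=y_ns_k\{1+O(\eps_n)\}$ uniformly in $k$, which bounds the last term in (b). It follows that
\[
\cX=U\diag\{s_k^{-1/2}+O(\eps_n)\},\qquad\bar\cX=\bar U\diag(s_k^{-1/2}),
\]
which bounds the first term. The other two terms are $O(\delta_n)$ by (B.i) and (B.iii).
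\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
The first claim is in Lemma \ref{lem:stab}. For the rest, fix $n$ and the values of $R,A_k,\Sigma$. We use the amplification device of free probability. Consider dimension $pN$ and sample size $nN$, with the matrices $R\otimes I_N$, $\Sigma\otimes I_N$ and $N$ copies of each $A_k\otimes I_N$. The solutions of \eqref{eq:Q} and \eqref{eq:Om} are then $Q_\lambda\otimes I_N$ and $\Omega_{\lambda,\eta}\otimes I_N$.

Let $S_N=R\otimes I_N+VV'$ be the corresponding random matrix of Lemma \ref{lem:gauss}, and let $a_N=a\otimes(1,0,\dots,0)'$. By (F1), $P(\|S_N\|>M)\to0$ as $N\to\infty$, where $M$ depends only on bounds for $\|R\|$, $\|A_k\|$ and $y_n$. By \eqref{eq:mean} and (F2), the expected spectral measure of $S_N$ at $a_N$ converges weakly to a probability measure $\nu_n$ on $[0,M]$, and $\int f_\lambda\,d\nu_n=a'Q_\lambda a$.

For $f,h$ in the span of the $f_\lambda$, the limit
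\[
\lim_{N\to\infty}\E\{a_N'f(S_N)(\Sigma\otimes I_N)h(S_N)a_N\}
\]
exists by \eqref{eq:mean}. It is a symmetric bilinear form with value $a'\Omega_{\lambda,\eta}a$ at $(f_\lambda,f_\eta)$. For $h=f$ it lies between $\lambda_{\min}(\Sigma)\int f^2d\nu_n$ and $\|\Sigma\|\int f^2d\nu_n$. By (F2) it extends uniquely to $L^2(\nu_n)$, where it defines $T_n$. Uniqueness of $\nu_n$ also follows from (F2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:red}(b), almost surely for large $n$, the matrices $S,\bar S,R,\bar R$ have norm at most $C$, and $\|S-\bar S\|+\|R-\bar R\|\le C\eps_n$. Together with the preceding proof, this gives $M$.

Fix $\lambda,\eta$. On the $\cG$-measurable event $\{\|\bar R\|\le C\}$, Lemma \ref{lem:red}(a) allows us to apply Lemma \ref{lem:gauss} conditionally on $\cG$. We use the matrices $\bar R$, $\bar\Sigma$ and $\bar A_j$ for $j\in\cD$, and zero matrices for the other $K$ indices. Call the solutions $\bar Q_\lambda$ and $\bar\Omega_{\lambda,\eta}$. By \eqref{eq:conc}, the Borel--Cantelli lemma and the resolvent identity, almost surely
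\[
a'f_\lambda(S)a=a'\bar Q_\lambda a+O(\eps_n),\qquad
a'f_\lambda(S)\Sigma f_\eta(S)a=a'\bar\Omega_{\lambda,\eta}a+O(\eps_n).
\]
The barred solutions are bounded, by Lemma \ref{lem:stab} with $Y=0$. The barred data differ from the true data by $O(\eps_n)$, apart from $K$ omitted summands whose total contribution is $O(K/n)$. So $\bar Q_\lambda$ solves \eqref{eq:Q} up to $O(\eps_n)$, and Lemma \ref{lem:stab} gives $\bar Q_\lambda=Q_\lambda+O(\eps_n)$. Then $\bar\Omega_{\lambda,\eta}$ solves \eqref{eq:Om} up to $O(\eps_n)$, and so $\bar\Omega_{\lambda,\eta}=\Omega_{\lambda,\eta}+O(\eps_n)$. This proves the stated rate.

We pass to continuous functions through the boundedness of the bilinear forms, as in Stark, K\"ostenberger and D\"ornemann (2026). Outside one null set, \eqref{eq:forms} holds on the span of $f_1,f_2,\dots$, which is dense by (F2). The terms in \eqref{eq:forms} are bounded by $\|f\|_\infty$ and $C_0\|f\|_\infty\|h\|_\infty$ respectively. Hence \eqref{eq:forms} holds on $C[0,M]$, uniformly on compact sets. On $\cK$ the denominators are bounded away from zero, and \eqref{eq:main} follows.
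\end{proof}

\begin{proof}[Proof of Remark \ref{rem:spec}]
The failure probability in \eqref{eq:conc} permits a union bound over the $p$ coordinate vectors. Averaging over them in the preceding proof gives, almost surely,
\begin{equation}\label{eq:trace}
p^{-1}\tr\{f_\lambda(S)-Q_\lambda\}\to0,\qquad
p^{-1}\tr\{f_\lambda(S)\Sigma f_\eta(S)-\Omega_{\lambda,\eta}\}\to0 .
\end{equation}
The same argument applies to $S-R$, with $Q^0_\lambda$ in place of $Q_\lambda$. Finally, $f_\lambda(S)-f_\lambda(S-R)$ is bounded and has rank at most $K=o(p)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:C}]
Take $K=0$. Then $A_k=A:=\Lambda\Lambda'$, and $b_k(\lambda)=b(\lambda)$ does not depend on $k$. So $Q_\lambda=\{\lambda I+A/b(\lambda)\}^{-1}$, and $\Omega_{\lambda,\eta}$ is a bounded scalar multiple of $Q_\lambda AQ_\eta$. For fixed $\lambda,\eta$, both are functions of $A$ taken from a bounded equicontinuous family. If $H_a=H$, their quadratic forms at $a$ and their normalized traces differ by $o(1)$. Sufficiency now follows from \eqref{eq:forms}, \eqref{eq:trace} and (F2).

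For necessity, fix a sample point at which the convergence holds for all positive continuous $f$; separability allows this. Pass to a subsequence along which the following objects converge: the empirical spectral distribution of $S$ to $F$; the measure $f\mapsto p^{-1}\tr\{f(S)\Sigma\}$ to $\Psi$; the measure $\nu_n$ to $\nu$; the form $\langle f,T_nf\rangle_n$ to a quadratic form $N(f)$; and $b(i)$ to $b_i\ge1$ for each integer $i\ge1$. Then
\[
N(f)\Big(\int f\,dF\Big)^2=\int f^2d\Psi\,\Big(\int f\,d\nu\Big)^2
\]
for positive $f$. For $f=f_i+t$ both sides are polynomials in $t$, so the identity also holds at $t=-\int f_i\,dF$.

We have $\Psi\ge cF$ for some $c>0$. By \eqref{eq:trace}, $F$ is the Mar\v cenko--Pastur law associated with $H$, which has variance at least $y$. Thus $\int(f_i+t)^2d\Psi>0$, and we conclude that $\int f_i\,d\nu=\int f_i\,dF$. By the form of $Q_i$, this says that $\int f_{ib_i}\,dH_a=\int f_{ib_i}\,dH$ for all $i$. Hence $H_a=H$ by (F2).
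\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cv}]
Define $\bar\pi_j$ like $\pi_j$, with $p\Delta_ks_k$ in place of $|\Delta X_k|^2$. These weights are $\cG$-measurable and bounded by $2C_0^2$. Lemma \ref{lem:red} gives $\max_j|\pi_j-\bar\pi_j|=O(\eps_n)$. Since $\bar A_k$ is constant on each block,
\[
\frac1n\sum_{j\in\cD}\bar\pi_j\bar A_j=\sum_{k=1}^n\Delta_ks_k\bar A_k=\bar\Sigma .
\]
So \eqref{eq:loo} applies to the barred quantities, conditionally on $\cG$. By a union bound and the Borel--Cantelli lemma, it holds for all $\lambda,\eta\in\{1,\dots,n\}$ at once when $n$ is large. By the representation \eqref{eq:rep} and Lemma \ref{lem:red}(b), removing the bars changes both of its terms by $O(\eps_n)$, uniformly in $\lambda,\eta\ge1$. Bilinearity gives \eqref{eq:cv}. On the constraint set, therefore, $\CV(f)-L_n(f)\to0$ uniformly.

Let $\phi$ be a fixed finite combination of $f_1,f_2,\dots$ that is positive on $[0,M]$. Then $a'\phi(S)a$ is bounded away from $0$ and $\infty$, so $\phi/\{a'\phi(S)a\}$ is feasible for large $n$. It has the same loss as $\phi$. The feasible set is compact, so $\hat f$ exists, and $L_n(\hat f)\le L_n(\phi)+o(1)$. By (F2), finitely many such $\phi$ approximate all of $\cK$ to any given accuracy. Near $\cK$, the map $L_n$ is Lipschitz in the supremum norm, uniformly in $n$. This proves the last claim.
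\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:euler}]
Place the initial values and the independent Brownian motion in $\cF_0$. Run the Euler scheme for $Z_i$ on the block endpoints, and let $\bar Z_{it}$ be its value at the start of the block containing $t$. This process is adapted, $\cG$-measurable and constant on blocks. Under Lipschitz conditions, the piecewise constant Euler scheme with mesh $h$ has uniform error $O(\sqrt{h\log(1/h)})$ in every $L^q$ (Pag\`es, 2018, Chapter 7). Hence $\E\sup_t|Z_{it}-\bar Z_{it}|^q\le C_qn^{-q/5}$, uniformly in $i$. Markov's inequality with large $q$, a union bound and the Borel--Cantelli lemma give $\max_i\sup_t|Z_{it}-\bar Z_{it}|=o(n^{-1/6})$ almost surely. Define $\bar\mu,\bar\Theta$ from $\bar Z$, and note that $K\le\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:drift}]
Use the single block $\{1,\dots,n\}$. By Lemma \ref{lem:red}, $r_1=n^{-1/2}(\mu_0\mathbf 1+B_1)+o(1)$. Thus $r_1=\alpha a+r^\perp$, where $r^\perp$ is orthogonal to $a$, $\alpha^2\to y\mu_0^2$ and $|r^\perp|^2\to y$.

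Since $A_k=\Sigma=I$, we have $Q_\lambda=(cI+r_1r_1')^{-1}$ with $c=\lambda+1/b$ and $b=1+y_n/c+O(1/n)$. Any limit point of $c+y$ exceeds $y$ and solves the stated quadratic. So $c+y\to s$ and $cb\to s$. The vector $Q_\lambda a$ is proportional to $(c+|r^\perp|^2)a-\alpha r^\perp$, which gives
\[
\frac{a'Q_\lambda^2a}{(a'Q_\lambda a)^2}\to1+\frac{y^2\mu_0^2}{s^2}.
\]
By \eqref{eq:Om}, $\Omega_{\lambda,\lambda}=Q_\lambda^2/\{1-\tr Q_\lambda^2/(nb^2)\}$, and $\tr Q_\lambda^2/(nb^2)\to y/s^2$. Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lev}]
The functional $\phi\mapsto\E(\xi_1\int_0^1\phi\,dX_1)$ is bounded on $L^2[0,1]$, so $\ell$ is absolutely continuous with $\dot\ell\in L^2$. Since $X_1^3-3X_1\langle X_1\rangle$ is a martingale, $\ell(1)=\E X_{1,1}^3/3$. Also $\chi\ge\ell(1)^2$.

\emph{The matrix $R$.} Use the blocks of Lemma \ref{lem:euler}. Hoeffding's inequality gives $\max_k|s_k-1|\to0$. Hence $A:=n^{-1}\sum_kA_k=\Sigma+o(1)$, where $\Sigma=\diag(\xi_i)$. By Lemma \ref{lem:red}, $|\Delta X_k|^2/y_n\to1$ uniformly in $k$, and so
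\[
R=\sum_l\hat r_l\hat r_l'+o(1),\qquad\hat r_l=X(\cI_l)/\sqrt{n|\cI_l|}.
\]
The variable $\hat r_l'\Sigma a=(np|\cI_l|)^{-1/2}\sum_i\xi_iX_i(\cI_l)$ has mean $\sqrt{y_n/|\cI_l|}\,\ell(\cI_l)$ and variance $O(1/n)$. The variable $\hat r_l'a$ has mean zero and variance $O(1/n)$. Since $K/n\to0$ and $\sum_l\ell(\cI_l)^2/|\cI_l|\to\chi$,
\begin{equation}\label{eq:Ra}
|Ra|\to0,\qquad a'\Sigma R\Sigma a\to y\chi\qquad\text{in probability.}
\end{equation}

\emph{Expansions.} Put $\Xi=R+A$ and $D(Y)=n^{-2}\sum_k\tr(A_kY)A_k$. Because $\tr A_k=p$,
\[
b_k(\lambda)=1+y_n\lambda^{-1}-n^{-1}\tr(A_k\Xi)\lambda^{-2}+O(\lambda^{-3}).
\]
Lemma \ref{lem:stab} gives $\|\Omega_{\lambda,\eta}\|\le C/(\lambda\eta)$. Substituting in \eqref{eq:Q} and \eqref{eq:Om}, we obtain, uniformly in large $n$ and in $\lambda,\eta\ge1$,
\begin{align}
\lambda Q_\lambda&=I-\frac\Xi\lambda+\frac{\Xi^2+y_nA}{\lambda^2}
-\frac{\Xi^3+y_n(\Xi A+A\Xi)+y_n^2A+D(\Xi)}{\lambda^3}+O(\lambda^{-4}),\label{eq:e1}\\
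\lambda\eta\,\Omega_{\lambda,\eta}&=\lambda Q_\lambda\Big\{\Sigma+\frac{D(\Sigma)}{\lambda\eta}\Big\}\eta Q_\eta+O(\lambda^{-3}+\eta^{-3}).\label{eq:e2}
\end{align}

(a) The second market satisfies (B.iii) with $K=0$, once the volatility paths are placed in $\cF_0$. Its equations have the same $A_k$ and $\Sigma$, and have $R=0$. By \eqref{eq:Ra} and \eqref{eq:e1},
\[
\lambda Q_\lambda a=\lambda Q^0_\lambda a+\lambda^{-2}R\Sigma a+O(\lambda^{-3})+o_P(1).
\]
Up to terms $O(\lambda^{-3})+o_P(1)$, the two values of $\lambda a'Q_\lambda a$ therefore agree. By \eqref{eq:e2}, the two values of $\lambda^2a'\Omega_{\lambda,\lambda}a$ differ by $2\lambda^{-2}a'\Sigma R\Sigma a$, to the same accuracy. The quantity $\lambda a'Q_\lambda a=1+O(\lambda^{-1})$ is bounded away from zero. So (a) follows from \eqref{eq:Ra} and Theorem \ref{thm:main}.

(b) The weights in $\CV_0$ tend to one uniformly, and $|x_k|^2=y_n$. Hence
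\[
\CV_0(f)=a'S\{S+(1-y)I\}^2a+o(1).
\]
Write $c_j=a'\Sigma^ja$ and $d=a'D(\Sigma)a$, and note that $D(R)=O(K/n)$. By \eqref{eq:Ra} and \eqref{eq:e1}, the first three moments of $\nu_n$ are, up to $o_P(1)$,
\[
c_1,\qquad c_2+yc_1,\qquad c_3+2yc_2+y^2c_1+d+y\chi .
\]
So \eqref{eq:forms} gives $\CV_0(f)=c_1+2c_2+c_3+d+y\chi+o_P(1)$. Comparing coefficients in \eqref{eq:e2} gives
\[
\langle1,T_n1\rangle_n=c_1,\qquad\langle1,T_nx\rangle_n=a'\Sigma\Xi a,\qquad\langle x,T_nx\rangle_n=a'\Xi\Sigma\Xi a+d .
\]
Hence $a'f(S)\Sigma f(S)a=c_1+2c_2+c_3+d+o_P(1)$, which proves (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:imp}]
It suffices to consider even $n$. Let $e_2,\dots,e_p$ be an orthonormal basis of the complement of $a$. Let $v=(p-1)^{-1/2}\sum_i\epsilon_ie_i$ with independent uniform signs $\epsilon_i$, and put $\Gamma(v)=I+(av'+va')/2$. In the first model, $\Sigma_t=\Gamma(v)$ for all $t$. In the second, $\Sigma_t=\Gamma(v)$ for $t<1/2$ and $\Sigma_t=\Gamma(v^*)$ afterwards. Here $v^*$ is a fresh draw from the conditional law of $v$ given the first $n/2$ returns. The pair (returns, $v^*$) in the second model has the same law as the pair (returns, $v$) in the first.

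Suppose that $\hat L_n$ is consistent in both models, and work in the second. Put $G=f_\lambda(S)$ and $w=Ga/(a'Ga)$. Then $\hat L_n$ is within $o_P(1)$ of both $w'\Gamma(v^*)w$ and $w'\{\Gamma(v)+\Gamma(v^*)\}w/2$. Since $a'w=1$, this forces $(v^*-v)'Ga\to0$ in probability. The identity $\lambda^2G=\lambda I-S+S^2G$ then gives
\[
|(v^*-v)'Sa|\le2M^2/\lambda+o_P(1).
\]
The returns have the same law in both models. So Lemma \ref{lem:red}, applied to the first model, lets us replace $S$ by $\hat S=\sum_k\Delta X_k\Delta X_k'$. The norm of $\hat S$ is bounded in $L^2$, and therefore
\begin{equation}\label{eq:contr}
\limsup_n\E\{(v^*-v)'\hat Sa\}\le2M^2/\lambda .
\end{equation}

Given the first $n/2$ returns, $v$ and $v^*$ have the same law. Those returns thus contribute nothing to the expectation. The others contribute
\[
\tfrac12\E\{(v^*-v)'\Gamma(v^*)a\}=\tfrac18\E|v^*-v|^2=\frac1{2(p-1)}\sum_iP(\epsilon_i^*\ne\epsilon_i).
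\]
We bound this below by Assouad's argument. Flipping one sign changes $\Gamma(v)$ by $O(p^{-1/2})$ in the Frobenius norm. The Kullback--Leibler divergence between the two laws of the first $n/2$ returns is therefore at most a constant $C$. Since $\epsilon_i^*$ is a randomized test based on those returns, the Bretagnolle--Huber inequality gives $P(\epsilon_i^*\ne\epsilon_i)\ge e^{-C}/4$. This contradicts \eqref{eq:contr} when $\lambda>16M^2e^{C}$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bodnar, T., Parolya, N. and Thors\'en, E. (2024). Two is better than one: regularized shrinkage of large minimum variance portfolios. \emph{J. Mach. Learn. Res.} 25.
\item Ding, Y. and Zheng, X. (2022). High-dimensional covariance matrices under dynamic volatility models: asymptotics and shrinkage estimation. arXiv:2211.10203.
\item Fan, J., Li, Y. and Yu, K. (2012). Vast volatility matrix estimation using high-frequency data for portfolio selection. \emph{J. Amer. Statist. Assoc.} 107.
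\item Kelly, B., Malamud, S., Pourmohammadi, M. and Trojani, F. (2023). Universal portfolio shrinkage. NBER Working Paper 32004.
\item Lam, C. and Feng, P. (2018). A nonparametric eigenvalue-regularized integrated covariance matrix estimator for asset return data. \emph{J. Econometrics} 206.
\item Laurent, S. and Shi, S. (2020). Volatility estimation and jump detection for drift-diffusion processes. \emph{J. Econometrics} 217.
\item Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields} 151.
\item Ledoit, O. and Wolf, M. (2017). Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. \emph{Rev. Financ. Stud.} 30.
\item Liu, C., Xia, N. and Yu, J. (2016). Shrinkage estimation of covariance matrix for portfolio choice with high frequency data. arXiv:1611.06753.
\item Louart, C. (2026). Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644, revised version.
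\item Markowitz, H. (1952). Portfolio selection. \emph{J. Finance} 7.
\item Mei, T., Wang, C. and Yao, J. (2021). On singular values of data matrices with general independent columns. arXiv:2108.06677.
\item Mykland, P. and Zhang, L. (2009). Inference for continuous semimartingales observed at high frequency. \emph{Econometrica} 77.
\item Pag\`es, G. (2018). \emph{Numerical Probability}. Springer.
\item Rubio, F., Mestre, X. and Palomar, D. (2012). Performance analysis and optimal selection of large minimum variance portfolios under estimation risk. \emph{IEEE J. Sel. Top. Signal Process.} 6.
\item Stark, T. and D\"ornemann, N. (2026). Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.
\item Stark, T., K\"ostenberger, G. and D\"ornemann, N. (2026). Beyond weak convergence of signed spectral measures: eigenvector overlaps and high-dimensional prediction risk. arXiv:2611.14836.
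\item Wagner, S., Couillet, R., Debbah, M. and Slock, D. (2012). Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. \emph{IEEE Trans. Inform. Theory} 58.
\item Wang, M., Xia, N. and Zhou, Y. (2019). On the estimation of high-dimensional integrated covariance matrices based on high-frequency data with multiple transactions. arXiv:1908.08670.
\item Zheng, X. and Li, Y. (2011). On the estimation of integrated covariance matrices of high dimensional diffusion processes. \emph{Ann. Statist.} 39.
\end{list}}

\end{document}
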